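# A Short Proof that the Difference Between Submodular Functions is Hard to Minimize Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Iyer and Bilmes [7] that the minimum of a difference between two submodular functions admits no multiplicative approximation. We prove its NP-hardness form, its information theoretic form and its extension to monotone functions from a single pair of functions, built from a parabola and one of its tangents. The proof uses no decomposition lemma and no concentration inequality. It also gives a stronger bound: any finite approximation factor requires $2^n-1$ value queries, one fewer than exhaustive search.

## 1 Introduction

Differences between submodular functions arise in feature selection, sensor placement and structure learning, where they are usually minimized by local descent [7, 13]. Let $V=\{1,\dots,n\}$. For $f:2^V\to\mathbb R$ and $j\notin X$, write $f(j|X)=f(X\cup\{j\})-f(X)$ for the gain of $j$. We call $f$ *submodular* if $f(j|X)\ge f(j|Y)$ whenever $X\subseteq Y\subseteq V\setminus\{j\}$, and *monotone* if all its gains are non-negative. For submodular $f$ and $g$, the problem is

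$$\mathrm{OPT}=\min_{X\subseteq V}v(X),\qquad v(X)=f(X)-g(X). \tag{1}$$

When $v$ is positive, a set $X$ is *$\alpha$-approximate* if $v(X)\le\alpha\cdot\mathrm{OPT}$. The decomposition is given to the algorithm, so a query at $X$ returns both $f(X)$ and $g(X)$.

The inapproximability theorem of Iyer and Bilmes has three parts:

- **Computational hardness** [7, Theorem 5.1]: For any positive polynomial time computable $\alpha(n)$, a polynomial time $\alpha(n)$-approximation for positive $v$ implies P = NP.
- **Information theoretic hardness** [7, Theorem 5.2]: For $0<\epsilon<1$, no deterministic or randomized algorithm making fewer than $e^{\epsilon^2n/8}$ queries always finds a $(1/\epsilon)$-approximate set.
- **Monotone functions** [7, Corollary 5.3]: The hardness persists when $f$ and $g$ are monotone.

Previously, these statements were proved by first choosing a hard objective $v$ and then decomposing it [7]. The decomposition bounds how far $v$ is from being submodular, computes how strictly submodular $\sqrt{|X|}$ is, and adds a large enough multiple of the latter. The first part uses a two-valued objective derived from subset sum, an idea we keep. The second part uses another objective, defined by a random bisection and analyzed with Chernoff bounds following [6]. The third part uses a further decomposition, due to Cunningham [3]. Later work such as [4, 5] cites [7] for the result.

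Several neighboring results are close to our argument. Lehmann, Lehmann and Nisan [10, Theorem 10] encode subset sum by a modular function $m$ and the function $2\min(m,t)$, to show that optimal allocation is NP-hard. Mittal and Schulz [12] show that minimizing a non-negative supermodular function within any factor is NP-hard. Hiding one exceptional set from an oracle algorithm is a classical device [8, 11]. Chen and Waggoner [2] and Bai and Bilmes [1, Appendix A] use it for cardinality constrained maximization, by altering a function of $|X|$ on one set of a prescribed size.

In Section 2 we write down a pair $f,g$ whose monotonicity and submodularity can be read off their formulas. In Section 3 we obtain all three parts from this pair. Arbitrary weights give subset sum, and powers of two give a search for one set among $2^n$.

## 2 A Parabola and its Tangent

A concave function lies below each of its tangents. For the parabola below, the gap is exactly the squared distance to the point of tangency. We use this gap, truncated at $1$, as the objective.

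Let $m(1),\dots,m(n)$ be positive integers, and put $m(X)=\sum_{j\in X}m(j)$ and $M=m(V)$. For $t\in\{0,1,\dots,M\}$, define the parabola $p$ and its tangent $\ell_t$ at $t$ by

$$p(s)=2Ms-s^2,\qquad \ell_t(s)=p(s)+(s-t)^2=t^2+2(M-t)s .$$

Given $\delta>0$, our two functions are

$$f_t(X)=\delta+\min\{\,p(m(X))+1,\ \ell_t(m(X))\,\},\qquad g(X)=p(m(X)). \tag{2}$$

**Lemma 2.1.** *The functions $f_t$ and $g$ are monotone and submodular, and*

$$f_t(X)-g(X)=\begin{cases}\delta&\text{if } m(X)=t,\\ 1+\delta&\text{otherwise.}\end{cases} \tag{3}$$

*Proof.* The functions $p$ and $\ell_t$ are concave and non-decreasing on $[0,M]$, and hence so is $\min\{p+1,\ell_t\}$. Thus $f_t$ and $g$ each have the form $\phi(m(X))$ with $\phi$ concave and non-decreasing. The gain $\phi(m(X)+m(j))-\phi(m(X))$ of such a function is non-negative, and by concavity it does not increase as $X$ grows.

Finally, $f_t(X)-g(X)=\delta+\min\{1,(m(X)-t)^2\}$. This is (3), because $m(X)-t$ is an integer. ∎

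## 3 Theoretical results

Both hardness proofs use the same consequence of (3). If some set has weight $t$ and $\delta\le1/\alpha$, then $\alpha\cdot\mathrm{OPT}=\alpha\delta<1+\delta$. Hence **every $\alpha$-approximate set has weight $t$.**

### 3.1 Hardness

We begin with the computational statement.

**Theorem 3.1.** *Let $\alpha(n)>0$ be computable in polynomial time. Suppose that a polynomial time algorithm returns an $\alpha(n)$-approximate set whenever it is given submodular $f$ and $g$ with $f-g$ positive. Then P = NP.*

*Proof.* Subset sum asks, for positive integers $m(1),\dots,m(n)$ and $t\le M$, whether some $X$ has $m(X)=t$. It is NP-complete [9]. Given an instance, compute an integer $a\ge\alpha(n)$ and run the algorithm on (2) with $\delta=1/a$. Both functions can be evaluated exactly in polynomial time. The returned set has weight $t$ if and only if some set does, so computing its weight decides the instance. ∎

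Here $n=|V|$. The proof also applies if $n$ denotes the input length, with $f$ and $g$ given as programs. In that case, fix a polynomial bound $N$ on the length, let the program for $f_t$ compute $\delta$ from $\alpha(N)$, and pad the input to length $N$.

The same functions give the information theoretic statement, since $g$ does not depend on $t$ and $f_t$ equals $g+1+\delta$ except on sets of weight $t$.

**Theorem 3.2.** *Let $n\ge1$ and $\alpha\ge1$, where $\alpha$ may depend on $n$ in any way. Consider a deterministic or randomized algorithm that makes at most $q$ queries. There are submodular $f$ and $g$, with $f-g$ positive, on which it returns an $\alpha$-approximate set with probability at most $(q+1)/2^n$. In particular, an algorithm that always succeeds needs $q\ge 2^n-1$.*

*Proof.* Take $\delta=1/\alpha$ and $m(j)=2^{j-1}$. Each $t\in\{0,\dots,2^n-1\}$ is the weight of exactly one set, and on the instance $(f_t,g)$ the algorithm must return that set.

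Fix the random bits, and run the algorithm on the instance $(g+1+\delta,\ g)$. Its queries and its output comprise at most $q+1$ sets. If none of them has weight $t$, then by (3) the run on $(f_t,g)$ receives the same answers, returns the same set, and fails. So for every choice of random bits, the algorithm succeeds for at most $q+1$ of the $2^n$ values of $t$. Averaging over the bits, some $t$ has success probability at most $(q+1)/2^n$. ∎

For every $n\ge2$ and $0<\epsilon<1$ we have $2^n-1\ge2^{n/2}>e^{\epsilon^2n/8}$. Taking $\alpha=1/\epsilon$ therefore gives [7, Theorem 5.2]. Taking $\alpha$ polynomial in $n$ gives the extension that Iyer and Bilmes suggest after that theorem. Since $2^n$ queries solve (1) exactly, the bound is within one query of optimal.

The monotone case needs no further work.

**Corollary 3.3.** *Theorems 3.1 and 3.2 hold when $f$ and $g$ are required to be monotone and non-negative.*

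*Proof.* The functions used in both proofs are monotone by Lemma 2.1, and they are non-negative at $\emptyset$. ∎

This completes the proof of all three parts.

### 3.2 Other notions of approximation

The construction also covers two other conventions.

**Guarantees in expectation.** Suppose the output $X'$ satisfies $\mathbb E\,v(X')\le\alpha\cdot\mathrm{OPT}$ on every positive instance. By Markov's inequality it is $2\alpha$-approximate with probability at least $1/2$. Theorem 3.2 then gives $q\ge2^{n-1}-1$.

**Normalized objectives.** Iyer and Bilmes also mention the convention $v(\emptyset)=0$, under which one asks for $v(X')\le\rho\cdot\mathrm{OPT}$ with $0<\rho\le1$. Take $t\ge1$ and subtract $1+\delta$ from $f_t$. Both functions now vanish at $\emptyset$, and their difference is $-1$ on sets of weight $t$ and $0$ elsewhere. Any $\rho>0$ again forces the algorithm to return a set of weight $t$ when one exists. Both proofs apply, with success probability at most $(q+1)/(2^n-1)$ in the second because $t=0$ is excluded.

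## 4 Discussion

We have derived the whole inapproximability theorem from the pair (2). The only outside theorem needed is the NP-completeness of subset sum. As in [7], $f$ is the objective plus a fixed submodular function. The difference is that our fixed function is a parabola in $m(X)$, the same quantity on which the objective depends. The quadratic terms cancel, so $f$ is a minimum of two visibly concave, non-decreasing expressions in $m(X)$. This removes the estimates behind the first decomposition in [7], and makes the second decomposition unnecessary. Binary weights then replace the second hard instance and its Chernoff analysis by a count of $q+1$ sets.

The individual devices are standard. They are concave functions of modular functions, the squared penalty for subset sum, the subtraction of $s^2$ familiar from difference of convex programming, and the hidden set argument. Our contribution is to combine them into one instance that proves every part of the theorem.

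The truncation in (2) serves to hide $t$ from the oracle, and Theorem 3.1 does not need it. With $f=\delta+\ell_t(m(X))$, the objective is $\delta+(m(X)-t)^2$ and the same reduction applies. Thus Theorem 3.1 holds even when $f$ is modular up to an additive constant, a fact that can also be obtained from the functions in [10].
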